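\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sK}{\mathscr{K}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf A Short Proof of the Continuity of the Value Function
for Impulse Control with Terminal State Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We consider a deterministic impulse control problem with a terminal state
constraint, Lipschitz dynamics, locally H\"older costs of polynomial growth,
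and a coercive impulse cost. A theorem of Zhou, Feng and Yong says that the
value function is continuous if, from every state not interior to the target,
some final impulse into the interior lowers the cost. We give a short proof.
The condition makes the constraint redundant, and one comparison of
trajectories then gives a H\"older estimate in time and state together, with
an explicit polynomial weight. Two examples show that the estimates stated in
the arXiv version of the theorem do not hold in general; ours is a corrected
form of them.

\medskip
\noindent{\bf Keywords:}
Optimal impulse control, terminal state constraint, value function,
H\"older continuity.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N25, 49L20.

\section{Introduction}

Continuity of the value function is usually the first thing to be checked in
the dynamic programming approach to optimal control. When the terminal state
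is free, one runs the same control from two nearby initial pairs and compares
the costs. When the terminal state must lie in a target, the second trajectory
may miss the target, and the value function may jump. For continuous controls
this is commonly excluded by a local controllability assumption
(\cite{Sussmann, BCD}).

For impulse controls with a free terminal state, the theory goes back to
Bensoussan--Lions (\cite{BL}); see \cite{Barles} for deterministic problems
and \cite{TY, CY} for stochastic problems in finite horizon. The problem with
a terminal state constraint was taken up by Zhou, Feng and Yong (\cite{ZFY}).
They found a compatibility condition between the terminal cost and the impulse
cost, and their main result \cite[Theorem 3.3]{ZFY} is that, under standard
hypotheses on the data, it makes the value function continuous. Their argument
bounds the impulse needed to reach the target, constructs an optimal control
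by compactness, and shows that the optimal trajectory ends in the interior of
the target. This control is then perturbed three times: for a new initial
state, for a later initial time, and for an earlier one.

The purpose of this paper is to give a simpler proof. The point is that, under
the compatibility condition, {\it the constraint does not change the value
function}: a control which misses the target can be completed by one more
impulse at no extra cost. Hence any control may be used for comparison. We
need no optimal control, no geometry of the target, and no smallness of the
perturbation. Moreover, by working with the continuous part of the trajectory,
we replace the three perturbations by one, and use neither subadditivity nor
monotonicity of the impulse cost. The only tool is Gronwall's inequality.

The individual devices are known. A final impulse is appended in \cite{ZFY} to
keep an optimal trajectory off the boundary of the target. Section 5 of that
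paper asks whether the problem is equivalent to an unconstrained one, and
verifies this at the terminal time only. Bounding the impulses by their cost,
and postponing early impulses to a new initial time, are standard; see the
proofs in \cite[Section 3]{ZFY} and \cite[Proposition 2.2]{CY}, and compare
\cite[Theorem 3.1]{TY}.

The statement itself needs a correction. Besides continuity,
\cite[Theorem 3.3]{ZFY} asserts three estimates, recalled in
\eqref{old1}--\eqref{old3} below. We do not prove them as written, because
each of them is false in general. If the costs are only $\delta$-H\"older in
the state, with $\delta<1$, the value function need not be Lipschitz in time.
Also, its H\"older constant may grow faster at infinity than that of the
costs. Under hypotheses weaker than those of \cite{ZFY}, we prove continuity
and a joint $\delta$-H\"older estimate with a larger polynomial weight.
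Remark \ref{compare} lists cases in which the original estimates follow. All
references to \cite{ZFY} are to its arXiv version; we have not compared the
text of the journal version.

The paper is arranged as follows. Section 2 contains the formulation and the
comparison of trajectories. In Section 3 we remove the constraint, give the
two examples, and prove the theorem. The complete proof consists of
Propositions \ref{state} and \ref{bounds} and the proof of Theorem \ref{main}.
Section 4 is a supplement, in which compatibility is required only on the
boundary of the target. Section 5 concludes.

\section{Preliminary Results}

\subsection{Formulation of the problem}

Fix $T>0$, a set $K\subseteq\R^n$ of impulses, and a set $D\subseteq\R^n$,
whose closure $\bar D$ is the {\it target}. An {\it impulse control}
$\xi(\cdot)$ on $[t,T]$ is a finite list $\{(\tau_k,\xi_k)\}_{k=1}^N$ with
$t\le\tau_1\le\cdots\le\tau_N\le T$ and $\xi_k\in K$. As in \cite{ZFY},
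several impulses may be made at the same moment, and each is paid for
separately. The control with $N=0$ is called {\it trivial}. We write
$\sK[t,T]$ for the set of all impulse controls on $[t,T]$, and
$\xi(s)=\sum_{\tau_k\le s}\xi_k$.

For an {\it initial pair} $(t,x)\in[0,T]\times\R^n$, the state equation is
\begin{equation}\label{eq}
X(s)=Y(s)+\xi(s),\qquad Y(s)=x+\int_t^sf(r,X(r))\,dr,\qquad s\in[t,T].
\end{equation}
Thus $Y(\cdot)$ is the continuous part of $X(\cdot)$, and the state just
before the $k$-th impulse is
\begin{equation}\label{Xk}
X_k=Y(\tau_k)+\xi_1+\cdots+\xi_{k-1}.
\end{equation}
The cost functional is
\begin{equation}\label{cost}
J(t,x;\xi(\cdot))=\int_t^Tg(s,X(s))\,ds+h(X(T))
+\sum_{k=1}^N\ell(\tau_k,X_k,\xi_k).
\end{equation}
We use this formula for every control, whether or not it reaches the target.
A control is {\it admissible} for $(t,x)$ if $X(T)\in\bar D$, and $\sK^x[t,T]$
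denotes the set of such controls.

\medskip
{\bf Problem (C).} Given $(t,x)\in[0,T]\times\R^n$, minimize
$J(t,x;\xi(\cdot))$ over $\sK^x[t,T]$.

\medskip
With $\inf\varnothing=\infty$, its {\it value function} is
\begin{equation}\label{value}
V(t,x)=\inf_{\xi(\cdot)\in\sK^x[t,T]}J(t,x;\xi(\cdot)).
\end{equation}

\subsection{Comparison of trajectories}

We write $a\vee b=\max\{a,b\}$. The first two hypotheses are those of
\cite{ZFY}.

\medskip
{\bf(H1)} $K$ is a closed convex cone with vertex at the origin, and
$D\ne\R^n$ is non-empty, open and convex.

\medskip
{\bf(H2)} $f:[0,T]\times\R^n\to\R^n$ is continuous and, for some $L>0$ and all
$t,x,x'$,
$$|f(t,x)-f(t,x')|\le L|x-x'|,\qquad|f(t,0)|\le L.$$

Hypothesis (H1) only fixes the setting; the proof of the main theorem does not
use it. Under (H2), equation \eqref{eq} has a unique solution, obtained by
solving an ordinary differential equation between consecutive impulse moments.

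Let $(t,x)$ and $(\hat t,\hat x)$ be initial pairs, with $t$ and $\hat t$ in
either order. To $\xi(\cdot)=\{(\tau_k,\xi_k)\}_{k=1}^N\in\sK[t,T]$ we
associate
\begin{equation}\label{hat}
\hat\xi(\cdot)=\{(\tau_k\vee\hat t,\xi_k)\}_{k=1}^N\in\sK[\hat t,T].
\end{equation}
Impulses that are postponed to $\hat t$ keep their order and are not merged.
Let $\hat X(\cdot)$, $\hat Y(\cdot)$ and $\hat X_k$ be given by
\eqref{eq}--\eqref{Xk} for $(\hat t,\hat x)$ and $\hat\xi(\cdot)$.

\begin{proposition}\label{state}
Let {\rm(H2)} hold, and put
$$M=e^{LT}\Big(1+|x|\vee|\hat x|+\sum_{k=1}^N|\xi_k|\Big).$$
Then all the states $X(s)$, $X_k$, $\hat X(s)$, $\hat X_k$ have norm at most
$M-1$. Moreover, for $s\in[t\vee\hat t,T]$ and $1\le k\le N$,
\begin{equation}\label{X-X}
|X(s)-\hat X(s)|,\ |X_k-\hat X_k|\le e^{LT}\big(|x-\hat x|+LM|t-\hat t|\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $u(s)=1+|Y(s)|+\sum_k|\xi_k|$. Then $1+|X(s)|\le u(s)$ and
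$1+|X_k|\le u(\tau_k)$. Since $|f(r,X(r))|\le Lu(r)$, we have
$u(s)\le u(t)+L\int_t^su(r)\,dr$, so $u\le M$ by Gronwall's inequality. The
same argument applies to the second trajectory. This proves the first claim,
and shows that $Y$ and $\hat Y$ move with speed at most $LM$.

Set $Y=x$ on $[0,t]$ and $\hat Y=\hat x$ on $[0,\hat t]$, and let
$Z=Y-\hat Y$. On $[0,t\vee\hat t]$, one of $Y,\hat Y$ is constant and the
other moves only for a time $|t-\hat t|$. Hence
$|Z|\le|x-\hat x|+LM|t-\hat t|$ there. On $[t\vee\hat t,T]$ we have
$\xi(s)=\hat\xi(s)$, so $X-\hat X=Z$ and $|\dot Z|\le L|Z|$ almost everywhere.
By Gronwall's inequality, the right-hand side of \eqref{X-X} bounds $|Z|$ on
all of $[0,T]$. Finally, $\hat Y(\tau_k\vee\hat t)=\hat Y(\tau_k)$, so
\eqref{Xk} gives $X_k-\hat X_k=Z(\tau_k)$.
\end{proof}

\section{Properties of the Value Function}

\subsection{Removal of the constraint and some bounds}

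For the costs we assume the following.

\medskip
{\bf(H3)} $g:[0,T]\times\R^n\to\R$ and $h:\R^n\to\R$ are continuous and, for
some $\mu>0$, $\delta\in(0,1]$ and all $t,x,x'$,
\begin{gather*}
0\le g(t,x),\ h(x)\le L\big(1+|x|^{\mu+\delta}\big),\\
|g(t,x)-g(t,x')|,\ |h(x)-h(x')|
\le L\big(1+|x|^\mu\vee|x'|^\mu\big)|x-x'|^\delta.
\end{gather*}

{\bf(H4)} $\ell:[0,T]\times\R^n\times K\to\R$ is continuous and, for some
$\ell_0>0$, $\beta\in(0,1]$ and all $t,t',x,x',\xi$,
\begin{gather*}
\ell(t,x,\xi)\ge\ell_0\big(1+|\xi|^\beta\big),\\
|\ell(t,x,\xi)-\ell(t',x',\xi)|
\le L|t-t'|+L\big(1+|x|^\mu\vee|x'|^\mu\big)|x-x'|^\delta.
\end{gather*}

Here (H3) is as in \cite{ZFY}, and (H4) follows from the hypothesis of the
same name there, after decreasing $\ell_0$. That hypothesis also requires
$\ell$ to be bounded above by a multiple of $1+|\xi|^\beta$, non-increasing in
$t$, and subadditive in $\xi$ with a uniform positive gap. We do not assume
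these properties. From now on,
\begin{equation}\label{mq}
m=\mu+\delta,\qquad q=1\vee\frac m\beta,
\end{equation}
and $C$ denotes constants depending only on $L,T,\mu,\delta,\beta,\ell_0$.

The least cost of finishing from $y$ with one impulse into $D$ is
$$H(y)=\inf\big\{h(y+\zeta)+\ell(T,y,\zeta)\bigm|\zeta\in K,\ y+\zeta\in D\big\}.$$
The {\it compatibility condition} is
\begin{equation}\label{comp}
H(y)\le h(y),\qquad\forall y\in\R^n\setminus D.
\end{equation}
In \cite[Theorem 3.3]{ZFY} it is assumed with strict inequality, together with
$D-K=\R^n$.

\begin{proposition}\label{bounds}
Let {\rm(H1)--(H4)} and \eqref{comp} hold. Then for every initial pair
$(t,x)$,
\begin{equation}\label{free}
0\le V(t,x)=\inf_{\xi(\cdot)\in\sK[t,T]}J(t,x;\xi(\cdot))\le C(1+|x|)^m.
\end{equation}
Further, every $\xi(\cdot)\in\sK[t,T]$ with $J(t,x;\xi(\cdot))\le V(t,x)+1$
satisfies
\begin{equation}\label{size}
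N\le C(1+|x|)^m,\qquad\sum_{k=1}^N|\xi_k|\le C(1+|x|)^q.
\end{equation}
\end{proposition}

\begin{proof}
Take any $\xi(\cdot)\in\sK[t,T]$ and let $y=X(T)$. If $\zeta\in K$ and
$y+\zeta\in D$, then appending $(T,\zeta)$ to $\xi(\cdot)$ gives an admissible
control and changes the cost by $h(y+\zeta)+\ell(T,y,\zeta)-h(y)$. Hence
\begin{equation}\label{append}
V(t,x)\le J(t,x;\xi(\cdot))+H(X(T))-h(X(T)).
\end{equation}
If $y\notin D$, this and \eqref{comp} give $V(t,x)\le J(t,x;\xi(\cdot))$. If
$y\in D$, the same inequality holds because $\xi(\cdot)$ is admissible. This
proves the equality in \eqref{free}. The costs are non-negative, and the
trivial control costs at most $C(1+|x|)^m$ by (H3) and
Proposition \ref{state}. So \eqref{free} holds.

If $J(t,x;\xi(\cdot))\le V(t,x)+1$, then (H4) gives
\begin{equation}\label{coercive}
\ell_0\Big(N+\sum_{k=1}^N|\xi_k|^\beta\Big)\le V(t,x)+1.
\end{equation}
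Since $\beta\le1$, we have
$\sum_k|\xi_k|\le(\sum_k|\xi_k|^\beta)^{1/\beta}$, and \eqref{size} follows
from \eqref{free}.
\end{proof}

\subsection{Continuity of the value function}

We first examine which estimates can be expected. Those stated in
\cite[Theorem 3.3]{ZFY} are
\begin{align}
|V(t,x)-V(t,\hat x)|&\le C\big(1+|x|^\mu\vee|\hat x|^\mu\big)|x-\hat x|^\delta,
\label{old1}\\
|V(t,x)-V(\hat t,x)|&\le\hat\nu(|x|)\,|t-\hat t|,\label{old2}\\
|V(t,x)-V(\hat t,\hat x)|&\le C\big(1+|x|^\mu\vee|\hat x|^\mu\big)
\big(|t-\hat t|+|x-\hat x|^\delta\big).\label{old3}
\end{align}
Here $|x-\hat x|$ is small and $\hat\nu$ is some continuous increasing
function. The last estimate is asserted when, in addition, either $D$ is
bounded and $K=\R^n$, or $D$ is a cone with vertex at the origin.

In both examples below, $D-K=\R^n$, this additional assumption holds, and
\eqref{comp} is strict. The impulse cost is $1+|\xi|^\beta$, which has all the
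properties required in \cite{ZFY}. The examples are not used in the proof of
the theorem.

\begin{example}\label{ex1}
Let $n=1$, $\mu>0$, $0<\delta=\beta<1$, and
$$K=\R,\quad D=(-1,1),\quad f=1,\quad g=0,\quad h(x)=3|x|^\delta,\quad
\ell=1+|\xi|^\delta.$$
For $|y|\ge1$, a jump to the origin gives $H(y)\le1+|y|^\delta<h(y)$. Let $t$
be so close to $T$ that $3(T-t)^\delta\le1$. From $(t,0)$, the trivial control
is admissible and costs $3(T-t)^\delta$, while every other control costs at
least $1$. Therefore
$$V(t,0)=3(T-t)^\delta.$$
So \eqref{old2} and \eqref{old3} fail, and no H\"older exponent in time larger
than $\delta$ is possible.
\end{example}

\begin{example}\label{ex2}
Let $n=2$, $\mu=\delta=\beta=1$, $a(z)=z^2+2$, and
\begin{gather*}
K=\{0\}\times[0,\infty),\quad D=\{x\mid x_2>|x_1|\},\quad f=(1,0),\quad g=0,
\quad\ell=1+|\xi|,\\
h(x)=4\big(a(x_1)-x_2\big)^++|x_2|(1+\sin x_1).
\end{gather*}
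The function $h$ is non-negative and locally Lipschitz, and its gradient grows
at most linearly. Thus (H3) holds. If $y\notin D$, then
$d=a(y_1)-y_2\ge y_1^2-|y_1|+2>1$. The impulse $(0,d)$ takes $y$ into $D$, and
$$H(y)-h(y)\le1+d+\big(a(y_1)-|y_2|\big)(1+\sin y_1)-4d\le1-d<0.$$
Now start from $x=(r,0)$ at time $t$, and put $z=r+T-t$. A control with $N$
impulses of total length $b$ ends at $(z,b)$ and costs
$$N+b(2+\sin z)+4\big(a(z)-b\big)^+.$$
For $N\ge1$ this is least when $N=1$ and $b=a(z)$, which is an admissible
choice. The trivial control costs $4a(z)>1+3a(z)$, and so is worse. Hence
$$V(t,(r,0))=\varphi(r+T-t),\qquad\varphi(z)=1+(z^2+2)(2+\sin z).$$
For $z\in2\pi\mathbb N$ we have $\varphi'(z)=z^2+4z+2$. Each of \eqref{old1}
and \eqref{old3} would force $\varphi'$ to grow at most linearly. So both
fail, however small $|x-\hat x|$ is required to be.
\end{example}

Thus the exponent in time must be $\delta$, and the weight must be allowed to
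grow faster than $|x|^\mu$. With these changes, the theorem reads as follows.

\begin{theorem}\label{main}
Let {\rm(H1)--(H4)} and \eqref{comp} hold, and let $m,q$ be as in \eqref{mq}.
Then $V$ is finite and continuous on $[0,T]\times\R^n$. More precisely, for
all initial pairs $(t,x)$ and $(\hat t,\hat x)$, with $R=1+|x|\vee|\hat x|$,
\begin{equation}\label{V-V}
|V(t,x)-V(\hat t,\hat x)|
\le CR^{m+q\mu}\big(|x-\hat x|+R^q|t-\hat t|\big)^\delta.
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi(\cdot)\in\sK[t,T]$. Take $\hat\xi(\cdot)$ from \eqref{hat} and $M$
from Proposition \ref{state}, and put
$$J=J(t,x;\xi(\cdot)),\qquad\hat J=J(\hat t,\hat x;\hat\xi(\cdot)),\qquad
\rho=|x-\hat x|+M|t-\hat t|.$$
By Proposition \ref{state} and (H3)--(H4),
\begin{equation}\label{terms}
|J-\hat J|\le CM^m|t-\hat t|+CM^\mu\rho^\delta
+N\big(L|t-\hat t|+CM^\mu\rho^\delta\big).
\end{equation}
The first term bounds the running cost between $t$ and $\hat t$. The second
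bounds the differences of the running costs on $[t\vee\hat t,T]$ and of the
terminal costs. The third bounds the differences of the $N$ impulse costs,
since each impulse is postponed by at most $|t-\hat t|$. As
$|t-\hat t|\le M^m|t-\hat t|\le T^{1-\delta}M^\mu\rho^\delta$, we obtain
\begin{equation}\label{J-J}
|J-\hat J|\le C(1+N)M^\mu\rho^\delta.
\end{equation}
Now let $0<\varepsilon\le1$ and choose $\xi(\cdot)$ with
$J\le V(t,x)+\varepsilon$. By \eqref{size}, $N\le CR^m$ and $M\le CR^q$. By
\eqref{free}, $V(\hat t,\hat x)\le\hat J$, whether or not $\hat\xi(\cdot)$ is
admissible. Hence
$$V(\hat t,\hat x)\le V(t,x)+\varepsilon
+CR^{m+q\mu}\big(|x-\hat x|+R^q|t-\hat t|\big)^\delta.$$
Letting $\varepsilon\to0$ and exchanging the two initial pairs proves
\eqref{V-V}.
\end{proof}

\begin{remark}\label{compare}
(i) Estimate \eqref{V-V} gives \eqref{old1} with the power $\mu$ replaced by
$m+q\mu$, for all $x$ and $\hat x$. In particular, \eqref{old1} holds on each
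bounded set, with a constant depending on the set.

(ii) If $\delta=1$, then \eqref{V-V} gives \eqref{old2} as written, with
$\hat\nu(r)=C(1+r)^{m+qm}$. It also gives \eqref{old3} with the power $\mu$
replaced by $m+qm$, without the additional assumption on $D$ and $K$. By
Example \ref{ex1}, neither conclusion extends to any $\delta<1$.

(iii) If $K=\R^n$ and $\ell\le L(1+|\xi|^\beta)$, one may take $q=1$. Indeed,
the control consisting of the single impulse $(t,-x)$ shows, by \eqref{free},
that $V(t,x)\le C(1+|x|)^\beta$. Then \eqref{coercive} gives
$\sum_k|\xi_k|\le C(1+|x|)$.

(iv) If $\ell$ does not depend on $x$, the weight $R^{m+q\mu}$ in \eqref{V-V}
can be replaced by $R^{q\mu}$. Indeed, the third term of \eqref{terms} becomes
$NL|t-\hat t|$, which, like the first term, is at most
$$CR^{qm}|t-\hat t|\le CR^{q\mu}\big(R^q|t-\hat t|\big)^\delta.$$
For such $\ell$, therefore, \eqref{old1} holds as written if
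$\mu+\delta\le\beta$, and also in the situation of (iii). In
Example \ref{ex2} one has $q\mu=2$, and this power is attained. We do not
claim that the powers of $R$ are optimal in every case.
\end{remark}

\section{Compatibility on the Boundary of the Target}

Condition \eqref{comp} involves the values of $h$ outside $\bar D$, on which
$V$ does not depend. The same method applies if compatibility is imposed,
strictly, on $\partial D$ alone. Missing the target is then no longer free,
but it costs at most a multiple of the distance to the target. This is the
familiar idea of exact penalization (\cite[Proposition 2.4.3]{Clarke}).

\begin{proposition}\label{boundary}
Let {\rm(H1)--(H4)} hold. Suppose that $D-K=\R^n$ and that $H<h$ on
$\partial D$. Then $V$ is finite, and for each $r>0$ there is a constant $C_r$
such that
$$|V(t,x)-V(\hat t,\hat x)|\le C_r\big(|x-\hat x|+|t-\hat t|\big)^\delta,
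\qquad t,\hat t\in[0,T],\quad|x|,|\hat x|\le r.$$
\end{proposition}

\begin{proof}
Inequalities \eqref{append}, \eqref{coercive} and \eqref{J-J} were derived
without \eqref{comp}. The function $H$ is finite because $D-K=\R^n$. It is
upper semicontinuous because $h$ and $\ell$ are continuous, and an impulse
taking $y$ into the open set $D$ does the same for all points near $y$. Thus
$H-h$ is bounded above on bounded sets. By \eqref{append} for the trivial
control, $V$ is bounded for $|x|\le r$. By \eqref{coercive}, there is $M_r$
such that $N,M\le M_r$ whenever $|x|,|\hat x|\le r$ and $J\le V(t,x)+1$.

The set $\{y\notin D\mid|y|\le M_r,\ H(y)\ge h(y)\}$ is compact and disjoint
from $\bar D$. So it is empty or at a positive distance from $\bar D$, and for
some $\lambda\ge0$,
$$H(y)-h(y)\le\lambda\operatorname{dist}(y,\bar D),\qquad
y\notin D,\quad|y|\le M_r.$$
Choose an admissible $\xi(\cdot)$ with $J\le V(t,x)+\varepsilon$, where
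$0<\varepsilon\le1$. Then
$$V(\hat t,\hat x)\le\hat J+\lambda|\hat X(T)-X(T)|.$$
This is clear if $\hat X(T)\in D$, and otherwise it follows from
\eqref{append}, since $X(T)\in\bar D$. By \eqref{X-X}, \eqref{J-J} and the
boundedness of $\rho$, the right-hand side is at most
$V(t,x)+\varepsilon+C_r(|x-\hat x|+|t-\hat t|)^\delta$. Let $\varepsilon\to0$
and exchange the initial pairs.
\end{proof}

\section{Concluding Remarks}

Under (H1)--(H4) and the compatibility condition of Zhou, Feng and Yong,
Problem (C) has the same value function as the problem with the same costs and
a free terminal state. Its continuity therefore follows from a direct
comparison of costs. The resulting H\"older exponent $\delta$ in time cannot
be improved in general. We have not addressed the question raised in
\cite{ZFY} of whether the associated quasi-variational inequality has a unique
viscosity solution among locally H\"older functions.

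\begin{thebibliography}{9}

\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta, {\it Optimal Control and
Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser,
Boston, 1997.

\bibitem{Barles} G.~Barles, {\it Deterministic impulse control problems},
SIAM J. Control Optim., 23 (1985), 419--432.

\bibitem{BL} A.~Bensoussan and J.-L.~Lions, {\it Impulse Control and
Quasi-Variational Inequalities}, Gauthier-Villars, Paris, 1984.

\bibitem{CY} Y.~Cao and J.~Yong, {\it Stochastic optimal impulse controls with
changing running costs}, arXiv:2511.06628, 2025.

\bibitem{Clarke} F.~H.~Clarke, {\it Optimization and Nonsmooth Analysis},
Wiley, New York, 1983.

\bibitem{Sussmann} H.~J.~Sussmann, {\it A general theorem on local
controllability}, SIAM J. Control Optim., 25 (1987), 158--194.

\bibitem{TY} S.~Tang and J.~Yong, {\it Finite horizon stochastic optimal
switching and impulse controls with a viscosity solution approach},
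Stochastics Stochastics Rep., 45 (1993), 145--176.

\bibitem{ZFY} Y.~Zhou, X.~Feng and J.~Yong, {\it Continuity of the value
function for deterministic optimal impulse control with terminal state
constraint}, arXiv:2005.09989, 2020. Journal version: ESAIM Control Optim.
Calc. Var., 27 (2021), article no.~104.

\end{thebibliography}

\end{document}
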